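# A short convergence proof for a probabilistic method for constrained minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godonoaga and Balan proposed a subgradient method for convex minimax problems with a constraint of maximum type, in which the inner maxima are estimated by random search. Their theorem says that the distance from the iterates to the optimal set tends to zero with probability 1. We give a short proof under the same hypotheses: compact sets, continuous functions convex in the decision variable, a solvable problem, sampling laws of full support, and their conditions on the steps and tolerances. The proof separates the iterations at which both estimators are within tolerance of their targets from all the others. The former have only optimal limit points, and the latter eventually decrease the distance to the optimal set.

**Mathematics subject classification:** 90C47, 90C15, 90C25, 90C34.

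**Keywords and phrases:** Minimax problems, switching subgradient method, random search, estimator, convergence with probability 1, Borel–Cantelli lemma.

We deal with the problem

$$
\begin{cases}
F(x)=\max\limits_{y\in Y_f} f(x,y)\to\min,\\
\Phi(x)=\max\limits_{y\in Y_\varphi}\varphi(x,y)\le 0,\\
x\in X.
\end{cases}\tag{1}
$$

Here $X\subset E^m$, $Y_f\subset E^{m_1}$, $Y_\varphi\subset E^{m_2}$ are nonempty compact subsets of Euclidean spaces, and $X$ is convex. The set $X^*$ of optimal solutions is assumed nonempty, and $F^*$ denotes the optimal value.

Write $V(A,\varepsilon)$ for the open $\varepsilon$-neighbourhood of a set or point $A$. For some $\varepsilon^*>0$, the functions $f$ and $\varphi$ are convex in $x\in V(X,\varepsilon^*)$ and jointly continuous on $V(X,\varepsilon^*)\times Y_f$ and $V(X,\varepsilon^*)\times Y_\varphi$ respectively.

The sets $Y_f$, $Y_\varphi$ carry probability distributions $P_f$, $P_\varphi$. To each $r>0$ there corresponds $\gamma>0$ such that

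$$
P_f\big(V(y,r)\cap Y_f\big)\ge\gamma\quad(y\in Y_f),\qquad
P_\varphi\big(V(y,r)\cap Y_\varphi\big)\ge\gamma\quad(y\in Y_\varphi).\tag{2}
$$

These are the assumptions of Godonoaga and Balan [1]. They do not include a Slater condition.

Fix $C>0$ bounding the norms of all subgradients of the functions $f(\cdot,y)$, $\varphi(\cdot,y)$ at points of $X$. Such a constant exists. Indeed, if $B$ bounds $|f|$ and $|\varphi|$ for $x$ within distance $\varepsilon^*/2$ of $X$, the subgradient inequality in the direction of a subgradient $g$ gives $\frac{\varepsilon^*}{2}\|g\|\le 2B$. Hence all these functions, and also $F$ and $\Phi$, are $C$-Lipschitz on $X$. In particular, $X^*$ is compact.

## 1 Description of the method

The method of [1] starts from any $x^0\in X$ and uses prescribed steps $\rho_k$ and tolerances $\tau_k$. Iteration $k$ consists of the following operations.

**(A1)** Draw a sample $M_k$ of $m_k\ge1$ points from $P_f$ and a sample $N_k$ of $l_k\ge1$ points from $P_\varphi$. All draws are independent.

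**(A2)** Find a maximizer of $f(x^k,\cdot)$ in $M_k$ and a maximizer of $\varphi(x^k,\cdot)$ in $N_k$.

**(A3)** Compare them with the points kept from the preceding iteration, if $k\ge1$, and keep the better ones. Thus $y_f^k$ maximizes $f(x^k,\cdot)$ over $M_k\cup\{y_f^{k-1}\}$, and $y_\varphi^k$ maximizes $\varphi(x^k,\cdot)$ over $N_k\cup\{y_\varphi^{k-1}\}$.

**Definition 1.** The *estimators* at iteration $k$ are the numbers $f_k=f(x^k,y_f^k)$ and $\varphi_k=\varphi(x^k,y_\varphi^k)$.

**(A4)** Put $x^{k+1}=\Pi_X(x^k-\rho_k\eta^k)$, where $\Pi_X$ is the Euclidean projection onto $X$.

**(A5)** The direction is $\eta^k=g^k/\|g^k\|$ if $g^k\ne0$, and $\eta^k=0$ otherwise.

**(A6)** For $k\ge1$, the vector $g^k$ is a subgradient at $x^k$ of the function

$$
h_k=\begin{cases} f(\cdot,y_f^k), & \text{if } \varphi_k\le\tau_k,\\ \varphi(\cdot,y_\varphi^k), & \text{if } \varphi_k>\tau_k.\end{cases}
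$$

The vector $g^0$ is arbitrary.

Since $\Pi_X$ is nonexpansive, $\|x^{k+1}-x^k\|\le\rho_k$. The steps satisfy

$$
\rho_k>0,\qquad \rho_k\to0,\qquad \sum_{k=0}^\infty\rho_k=\infty.\tag{3}
$$

One more condition on the steps concerns the windows of recent iterations

$$
J(k,r)=\{\,j:\ 0\le j\le k,\ \ \rho_j+\dots+\rho_k<r\,\}.
$$

Put $L(k,r)=\max\{|J(k,r)|-1,\,0\}$, which is the quantity so denoted in [1]. For each $q\in(0,1)$ there must be a sequence $\{\bar\varepsilon_k\}$ such that

$$
\bar\varepsilon_k\to0,\qquad \frac{\bar\varepsilon_k}{\rho_k}\to\infty,\qquad
\sum_{k=0}^\infty q^{L(k,r_k)}<\infty\quad\text{whenever } r_k\in\Big[\frac{\bar\varepsilon_k}{2},\bar\varepsilon_k\Big].\tag{4}
$$

For fixed $\delta>0$ we have $|J(k,\delta)|\ge L(k,\bar\varepsilon_k)$ as soon as $\bar\varepsilon_k\le\delta$. So (4) implies

$$
\sum_{k=0}^\infty q^{|J(k,\delta)|}<\infty\qquad\text{for all } q\in(0,1),\ \delta>0.\tag{5}
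$$

Probability enters the argument only through the next lemma.

**Lemma 1.** *Under the above assumptions, the following holds with probability 1. Whenever a subsequence of $\{x^k\}$ converges to a point $\bar x$, along this subsequence*

$$
\liminf f_k\ge F(\bar x),\qquad \liminf\varphi_k\ge\Phi(\bar x).
$$

*Proof.* We treat $f$; the argument for $\varphi$ is the same.

Let $U$ be a nonempty relatively open subset of $Y_f$, and let $\delta>0$. By (2), there is $q\in(0,1)$ such that a draw misses $U$ with probability at most $q$. All the samples $M_j$, $j\in J(k,\delta)$, then miss $U$ with probability at most $q^{|J(k,\delta)|}$. By (5) and the Borel–Cantelli lemma, with probability 1,

$$
\text{for all large } k \text{ there are } j\in J(k,\delta) \text{ and } \xi\in M_j\cap U.\tag{6}
$$

Letting $U$ run through a countable base and $\delta$ through $1,\frac12,\frac13,\dots$, we obtain one event of probability 1 on which (6) holds for all $U$ and $\delta$. Fix an outcome in this event.

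Let $x^k\to\bar x$ along a subsequence, and let $\delta>0$. Take $j$ and $\xi$ from (6) for the set

$$
U=\{y\in Y_f:\ f(\bar x,y)>F(\bar x)-\delta\}.
$$

By (A3), $f_{l+1}\ge f(x^{l+1},y_f^l)\ge f_l-C\rho_l$ for every $l$. The steps from $j$ to $k$ have total length less than $\delta$, so $f_k\ge f_j-C\delta$ and $\|x^j-x^k\|\le\delta$. Also $f_j\ge f(x^j,\xi)$, because $\xi\in M_j$. Therefore

$$
f_k\ \ge\ f(x^j,\xi)-C\delta\ \ge\ f(\bar x,\xi)-2C\delta-C\|x^k-\bar x\|\ \ge\ F(\bar x)-(1+2C)\delta-C\|x^k-\bar x\|.
$$

Let $k\to\infty$ along the subsequence, and then let $\delta\to0$. $\square$

Switching between subgradients of the objective and of the constraint is due to Polyak [2]. For the problem without the constraint $\Phi\le0$, Ermol'ev and Gaivoronskii [3] combined subgradient steps with a random search that keeps the better point, and proved convergence with probability 1. A normalized version is treated by Godonoaga [4], as reported in [1].

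The theorem below is Theorem 1 of [1], which contains the only earlier proof known to us. The mechanism of Lemma 1 is taken from that line of work: a good draw stays good over a short window, and the Borel–Cantelli lemma supplies such draws. The one-step estimate (9) below is standard for switching methods. Lan and Zhou [5] and Wei, Haskell and Zhao [6] use estimates of this kind to bound the error of averaged iterates. Going back to the last exceptional index, as in Stage 2, is also a known device; compare Maingé [7].

The simplification comes from two choices. First, the sampling argument concerns fixed open sets, so it does not have to follow a moving maximizer. Second, the iterations are sorted by the values of the estimators, not by the position of $x^k$, so descent holds regardless of how accurate the estimators are. The angle estimates of [1], its parallel descent arguments for $f$ and $\varphi$, and its analysis of crossings between three nested neighbourhoods of $X^*$ are then unnecessary.

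**Theorem 1.** *Let problem (1) satisfy the assumptions stated at the beginning, let (2)–(4) hold, and suppose that*

$$
\tau_k>0,\qquad\tau_k\to0,\qquad\sum_{k=0}^\infty\rho_k\tau_k=\infty,\qquad\frac{\tau_k}{\rho_k}\to\infty.\tag{7}
$$

*Then the sequence generated by (A1)–(A6) satisfies*

$$
P\Big\{\lim_{k\to\infty}\ \min_{x^*\in X^*}\|x^k-x^*\|=0\Big\}=1.
$$

*Equivalently, for each $\varepsilon>0$, with probability 1 only finitely many $x^k$ lie outside $V(X^*,2\varepsilon)$.*

*Proof.* Fix an outcome for which the conclusion of Lemma 1 holds. Put

$$
d_k=\min_{x^*\in X^*}\|x^k-x^*\|,\qquad K=\{\,k:\ f_k\le F^*+\tau_k\ \text{ and }\ \varphi_k\le\tau_k\,\}.
$$

By (7), there is $k_0\ge1$ such that $C\rho_k\le\tau_k$ for all $k\ge k_0$.

**Stage 1.** *The set $K$ is infinite, and $d_k\to0$ along $K$.*

Let $k\ge k_0$, $k\notin K$, and let $x^*$ be a point of $X^*$ nearest to $x^k$. If $\varphi_k>\tau_k$, then $h_k(x^k)>\tau_k$ and $h_k(x^*)\le\Phi(x^*)\le0$. Otherwise $k\notin K$ forces $h_k(x^k)=f_k>F^*+\tau_k$, while $h_k(x^*)\le F^*$. In both cases

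$$
(g^k,x^k-x^*)\ \ge\ h_k(x^k)-h_k(x^*)\ >\ \tau_k.\tag{8}
$$

Thus $0<\|g^k\|\le C$, and nonexpansiveness of the projection gives

$$
d_{k+1}^2\ \le\ \|x^k-\rho_k\eta^k-x^*\|^2\ \le\ d_k^2-\frac{2\rho_k\tau_k}{C}+\rho_k^2\ \le\ d_k^2-\frac{\rho_k\tau_k}{C}.\tag{9}
$$

Since $\sum\rho_k\tau_k=\infty$, inequality (9) cannot hold for all large $k$. Hence $K$ is infinite.

If $\bar x$ is a limit point of $\{x^k\}_{k\in K}$, then Lemma 1, the definition of $K$ and $\tau_k\to0$ give $F(\bar x)\le F^*$ and $\Phi(\bar x)\le0$. So $\bar x\in X^*$. As $X$ is compact, $d_k\to0$ along $K$.

**Stage 2.** *The whole sequence $d_k$ tends to zero.*

For large $k$, let $i=i(k)$ be the greatest element of $K$ smaller than $k$. Then $i(k)\to\infty$, so eventually $i\ge k_0$. Inequality (9) applies at every index strictly between $i$ and $k$. Consequently

$$
d_k\le d_{i+1}\le d_i+\rho_i,
$$

and the right-hand side tends to zero by Stage 1 and (3). $\square$

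**Remark 1.** The same argument covers the case $X^*=\emptyset$, mentioned without proof in [1]. Keep all the other hypotheses. The feasible set is now empty, so $\Phi^*=\min_X\Phi>0$. Replace $X^*$ by the set of minimizers of $\Phi$ on $X$, and take $K=\{k:\varphi_k\le\Phi^*+\tau_k\}$. For $k\notin K$ we have $h_k=\varphi(\cdot,y_\varphi^k)$ and $h_k(x^*)\le\Phi^*$, so (8) and (9) persist. By Lemma 1, limit points along $K$ minimize $\Phi$, and Stage 2 is unchanged. Thus the distance from $x^k$ to the set of minimizers of $\Phi$ on $X$ tends to zero with probability 1.

**Remark 2.** Condition (4) was used only through (5), and $\tau_k/\rho_k\to\infty$ only to obtain $C\rho_k\le\tau_k$ for large $k$. The event of probability 1 in Lemma 1 is defined by the draws and the steps alone. It therefore serves at once for all starting points, all choices of subgradients and all ways of breaking ties.

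**Remark 3.** The proof also avoids two steps of [1] that are not justified as printed. Formula (22) there bounds $F-F^*$ below by a positive constant on $X\setminus V(X^*,\varepsilon)$. This can fail at infeasible points, as the example $X=[-1,1]$, $F(x)=x$, $\Phi(x)=-x$ shows. In addition, the Borel–Cantelli estimate there uses one constant $\gamma$ for balls whose radii tend to zero, although $\gamma$ in (2) depends on the radius.
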